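# A SHORT PROOF OF A FARKAS-TYPE THEOREM WITH CONJUGATE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Farkas-type theorem of Boţ and Wanka for finitely many convex constraints in $\mathbb{R}^n$, and of the strong Fenchel-Lagrange duality behind it. The constraint qualification is theirs: some feasible point lies in the relative interiors of the ground set and of the domain of the objective function, and satisfies the non-affine constraints strictly. The proof is one induction on the number of constraints. It uses no separation theorem, no duality theorem and no form of the linear Farkas lemma.

**Key words.** Farkas-type results, Fenchel-Lagrange duality, Slater condition, elementary proof

**AMS subject classifications.** 49N15, 90C25, 90C46

## 1. Introduction

The lemma of Farkas [7] describes by nonnegative multipliers the linear inequalities that follow from a homogeneous linear system. Boţ and Wanka [4, Theorem 4.1] gave a convex counterpart in terms of conjugate functions. Let $X\subseteq\mathbb{R}^n$ be convex, $f$ proper and convex, and $g_1,\dots,g_m$ real-valued and convex. Suppose that some feasible point in $ri(X)\cap ri(dom(f))$ satisfies the non-affine constraints strictly. Then $f$ is nonnegative on $\{x\in X: g(x)\leqq 0\}$ if and only if $f^*(p)+(q^Tg)_X^*(-p)\le 0$ for some $p\in\mathbb{R}^n$ and $q\geqq 0$.

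The proof in [4] quotes the relative interior formula for an intersection, a Lagrange duality theorem (from [6]) and Fenchel's duality theorem. The difficulty lies in the two duality theorems, and above all in the affine constraints, which need not hold strictly anywhere. The standard treatment of such constraints [8, Theorems 21.2 and 28.2] rests on a special separation theorem for a polyhedron and a convex set [8, Theorem 20.2]. One can dispense with Fenchel's theorem by duplicating the variable, a familiar device (see [3, Chapter 5]), but this produces further non-strict affine constraints.

In this paper we prove the theorem from the definitions of convexity and relative interior and the existence of suprema in $\mathbb{R}$. The multipliers are found one at a time, each being zero or a supremum of quotients. Strict and non-strict constraints are handled by the same computation.

The argument combines two known ideas. The first comes from the inductive proofs of the linear Farkas lemma, in particular that of Bartl [1] (formalized in [5]): either the last constraint is superfluous, or there is a point showing that it is not, and one passes to the hyperplane on which the constraint vanishes. The second is to choose a number between two families of quotients, as in the one-dimensional step of the Hahn-Banach theorem and in Fourier-Motzkin elimination. Basu, Martin and Ryan [2, Theorem 5.2] used such an elimination to prove Lagrange duality when *all* constraints hold strictly at one point. The statements proved below are known. Our contribution is the induction in Lemma 2.2, which joins these two ideas so as to cover the mixed case, and which we have not found in the literature.

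Section 2 fixes the notation and contains this induction. Section 3 derives strong duality from it, and Section 4 the main theorem. Section 5 notes that the same lemma gives the basic result of [4] for infinitely many constraints, under the relative interior condition assumed there.

## 2. Notation and preliminaries

We write $\overline{\mathbb{R}}=\mathbb{R}\cup\{\pm\infty\}$, and $\leqq$ for the componentwise order. A function $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is *proper* if it never takes the value $-\infty$ and $dom(f)=\{x: f(x)<+\infty\}$ is nonempty. For a nonempty set $X\subseteq\mathbb{R}^n$ we put

$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\},\qquad f^*=f^*_{\mathbb{R}^n},\qquad \sigma_X(p)=\sup_{x\in X}p^Tx .$$

The *relative interior* $ri(X)$ is the interior of $X$ in its affine hull. We need only the following property of its points.

**Definition 2.1.** *A point $z$ of a convex set $D$ is an inner point of $D$ if, for each $x\in D$, one has $z+t(z-x)\in D$ for all sufficiently small $t>0$.*

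Every $z\in ri(D)$ is an inner point, since $z+t(z-x)$ lies in the affine hull of $D$ and tends to $z$ as $t\to0$. Clearly, a tuple of inner points of finitely many convex sets is an inner point of their product.

**Lemma 2.2.** *Let $D\subseteq\mathbb{R}^d$ be a convex set with an inner point $z$, and let $F,h_1,\dots,h_k:D\to\mathbb{R}$ be convex. Assume that for each $i$ either $h_i(z)<0$, or $h_i$ is affine and $h_i(z)=0$. If*

$$x\in D,\quad h_i(x)\le0\ \ \forall i=1,\dots,k\quad\Rightarrow\quad F(x)\ge0, \tag{2.1}$$

*then there are $\lambda_1,\dots,\lambda_k\ge0$ such that $F+\sum_{i=1}^k\lambda_ih_i\ge0$ on $D$.*

*Proof.* We use induction on $k$, for all sets $D$ at once. The case $k=0$ is trivial. Let $k\ge1$ and write $h=h_k$. If (2.1) remains true without the last constraint, we apply the induction hypothesis and take $\lambda_k=0$. Otherwise there is $a\in D$ with

$$F(a)<0,\qquad h_i(a)\le0\ \ \forall i<k,$$

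and (2.1) forces $h(a)>0$. Consider the convex set

$$E=\begin{cases}\{x\in D: h(x)\le0\}, & \text{if } h(z)<0,\\ \{x\in D: h(x)=0\}, & \text{if } h(z)=0.\end{cases}$$

Then $z$ is an inner point of $E$. Indeed, let $x\in E$ and choose $t>0$ with $z_t:=z+t(z-x)\in D$. For $0<s\le1$ the point $z_{st}=(1-s)z+sz_t$ lies in $D$. In the first case $h(z_{st})\le(1-s)h(z)+sh(z_t)<0$ for small $s$. In the second case $h$ is affine and vanishes at $z$ and $x$, hence at $z_{st}$.

Since $h\le0$ on $E$, the induction hypothesis applies to $F,h_1,\dots,h_{k-1}$ on $E$. It gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that the convex function $H=F+\sum_{i<k}\lambda_ih_i$ on $D$ satisfies

$$H\ge0\ \text{ on } E,\qquad H(a)\le F(a)<0.$$

Let $u,v\in D$ with $h(u)>0>h(v)$. The convex combination

$$w=\frac{-h(v)\,u+h(u)\,v}{h(u)-h(v)}$$

satisfies $h(w)\le0$, with equality if $h$ is affine. So $w\in E$ in both cases, and $H(w)\ge0$. By the convexity of $H$ we get $-h(v)H(u)+h(u)H(v)\ge0$, that is,

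$$-\frac{H(u)}{h(u)}\le-\frac{H(v)}{h(v)}. \tag{2.2}$$

Define

$$\lambda_k=\sup\left\{-\frac{H(u)}{h(u)}: u\in D,\ h(u)>0\right\}.$$

The choice $u=a$ shows that $\lambda_k>0$. By (2.2), $\lambda_k$ is finite, because some $v\in D$ has $h(v)<0$. In the first case take $v=z$. In the second take $v=z+t(z-a)$ with small $t>0$, for which $h(v)=-th(a)$.

Now $H+\lambda_kh\ge0$ holds where $h>0$ by the definition of $\lambda_k$, where $h<0$ by (2.2), and where $h=0$ because these points lie in $E$. □

*Remark* 2.3. When $h(z)=0$, cutting $D$ down to $\{h\le0\}$ would put $z$ on the relative boundary and stop the induction. Cutting down to $\{h=0\}$ keeps $z$ inner, but by itself gives no control of the sign of the multiplier. The point $a$ supplies the sign. This is why no polyhedral theory is needed.

## 3. The Fenchel-Lagrange dual problem

In this section and the next, $X\subseteq\mathbb{R}^n$ is nonempty and convex, $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is proper and convex, and $g=(g_1,\dots,g_m)^T:\mathbb{R}^n\to\mathbb{R}^m$ has convex components. Following [4], we consider the problems

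$$(P)\quad \inf_{x\in X,\ g(x)\leqq0}f(x),\qquad\qquad (D_{FL})\quad\sup_{p\in\mathbb{R}^n,\ q\geqq0}\big\{-f^*(p)-(q^Tg)^*_X(-p)\big\},$$

with optimal values $v(P)$ and $v(D_{FL})$. Neither conjugate takes the value $-\infty$, and their definitions give

$$-f^*(p)-(q^Tg)^*_X(-p)=\inf_{x\in X,\ y\in dom(f)}\big\{f(y)+p^T(x-y)+q^Tg(x)\big\}. \tag{3.1}$$

For $q\geqq0$ and a feasible $x\in dom(f)$, the choice $y=x$ shows that (3.1) is at most $f(x)$. Thus weak duality, $v(D_{FL})\le v(P)$, always holds.

Let $L$ be the set of those $i\in\{1,\dots,m\}$ for which $g_i$ is affine, and $N$ the set of the remaining indices. The constraint qualification of [4] is

$$(CQ)\qquad\exists x'\in ri(X)\cap ri(dom(f)):\quad g_i(x')\le0\ \ \forall i\in L,\qquad g_i(x')<0\ \ \forall i\in N.$$

**Theorem 3.1** (cf. Theorem 3.1 in [4]). *If $(CQ)$ holds and $v(P)>-\infty$, then $v(P)=v(D_{FL})$ and $(D_{FL})$ has an optimal solution.*

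*Proof.* The value $v(P)$ is finite, since $v(P)\le f(x')$. We apply Lemma 2.2 to

$$D=X\times dom(f),\qquad z=(x',x'),\qquad F(x,y)=f(y)-v(P)$$

and the $m+2n$ constraint functions

$$g_i(x)\quad(i=1,\dots,m),\qquad x_j-y_j,\quad y_j-x_j\quad(j=1,\dots,n).$$

By $(CQ)$, $z$ is an inner point of $D$, and each constraint function is negative at $z$, or is affine and zero at $z$. The constraints say that $y=x$ and that $x$ is feasible, so (2.1) holds. Let $q\in\mathbb{R}^m$ and $\alpha,\beta\in\mathbb{R}^n$ be the multipliers of the three groups of constraints, and put $p=\alpha-\beta$. Then $q\geqq0$ and

$$f(y)+p^T(x-y)+q^Tg(x)\ge v(P)\qquad\forall x\in X\ \ \forall y\in dom(f).$$

By (3.1), the dual objective value at $(p,q)$ is at least $v(P)$. Weak duality finishes the proof. □

## 4. The Farkas-type result for finitely many constraints

We can now prove the main theorem, with exactly the hypotheses of [4].

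**Theorem 4.1** (cf. Theorem 4.1 in [4]). *If $(CQ)$ holds, the following statements are equivalent:*

(i) $x\in X,\ g_i(x)\le0\ \forall i=1,\dots,m\ \Rightarrow\ f(x)\ge0$.

(ii) *There are $p\in\mathbb{R}^n$ and $q\in\mathbb{R}^m$, $q\geqq0$, with $f^*(p)+(q^Tg)^*_X(-p)\le0$.*

*Proof.* Statement (i) means that $v(P)\ge0$.

(ii) ⇒ (i). By (ii) and weak duality, $0\le v(D_{FL})\le v(P)$.

(i) ⇒ (ii). Theorem 3.1 gives $p$ and $q\geqq0$ with $-f^*(p)-(q^Tg)^*_X(-p)=v(P)\ge0$. □

*Remark* 4.2. As in [4], $(CQ)$ is used only for (i) ⇒ (ii), and neither closedness of $X$ nor lower semicontinuity of $f$ is assumed.

Negating (i) turns the theorem into an alternative.

**Corollary 4.3.** *If $(CQ)$ holds, exactly one of the following systems is solvable:*

(I) $x\in X,\ g(x)\leqq0,\ f(x)<0$;

(II) $p\in\mathbb{R}^n,\ q\geqq0,\ f^*(p)+(q^Tg)^*_X(-p)\le0$.

## 5. The Farkas-type result for infinitely many constraints

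Let $X$ and $f$ be as before. Let $g_i:\mathbb{R}^n\to\mathbb{R}$, $i\in I$, be an arbitrary family of convex functions, and put $G=\{x\in\mathbb{R}^n: g_i(x)\le0\ \forall i\in I\}$. In [4] the next result is deduced from the formula for the conjugate of a sum. It also follows directly from Lemma 2.2.

**Theorem 5.1** (cf. Theorem 5.2 in [4]). *If there is a point $x'\in ri(dom(f))\cap ri(G)\cap ri(X)$, the following statements are equivalent:*

(i) $x\in X,\ g_i(x)\le0\ \forall i\in I\ \Rightarrow\ f(x)\ge0$.

(ii) *There are $p_1,p_2\in\mathbb{R}^n$ with $f^*(p_1+p_2)+\sigma_G(-p_1)+\sigma_X(-p_2)\le0$.*

*Proof.* Put $D=G\times X\times dom(f)$. The inequality in (ii) is equivalent to

$$f(y)+p_1^T(u-y)+p_2^T(x-y)\ge0\qquad\forall(u,x,y)\in D. \tag{5.1}$$

(ii) ⇒ (i). For $x\in G\cap X\cap dom(f)$, take $u=y=x$ in (5.1). Outside $dom(f)$ there is nothing to prove.

(i) ⇒ (ii). Apply Lemma 2.2 with $z=(x',x',x')$, $F(u,x,y)=f(y)$ and the affine constraint functions $\pm(u_j-y_j)$ and $\pm(x_j-y_j)$, $j=1,\dots,n$. Taking differences of the paired multipliers gives (5.1). □

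## 6. Conclusion

Under the constraint qualification of Boţ and Wanka, their strong duality theorem and their main Farkas-type theorem follow from one application of Lemma 2.2. That lemma is proved by an induction whose step uses only convexity along segments and one supremum. It replaces both duality theorems quoted in the original proof, together with the separation theory on which they rest.

## REFERENCES

[1] D. Bartl, *A very short algebraic proof of the Farkas Lemma*, Math. Methods Oper. Res., 75 (2012), pp. 101–104.

[2] A. Basu, K. Martin, and C. T. Ryan, *Projection: A unified approach to semi-infinite linear programs and duality in convex programming*, Math. Oper. Res., 40 (2015), pp. 146–170; theorem number as in arXiv:1304.3030.

[3] D. P. Bertsekas, *Convex Optimization Theory*, Athena Scientific, Belmont, MA, 2009.

[4] R. I. Boţ and G. Wanka, *Farkas-type results with conjugate functions*, SIAM J. Optim., 15 (2005), pp. 540–554.

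[5] M. Dvorak and V. Kolmogorov, *Duality theory in linear optimization and its extensions: formally verified*, Ann. Formaliz. Math., 2 (2026), pp. 1–37; arXiv:2409.08119.

[6] K. H. Elster, R. Reinhardt, M. Schäuble, and G. Donath, *Einführung in die Nichtlineare Optimierung*, B. G. Teubner, Leipzig, 1977.

[7] J. Farkas, *Theorie der einfachen Ungleichungen*, J. Reine Angew. Math., 124 (1902), pp. 1–27.

[8] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
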